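# A shortest-path proof of the projection theorem for stacking drawings of proportional symbol maps

Claude

*Autonomous unpublished manuscript*

**Highlights**

- A short, self-contained proof shows that, for stacking drawings, the arc model is a projection of the graph orientation model.
- One explicit formula handles both the linear relaxations and the integer hulls.
- A five-disk example shows that the analogue for physically realizable drawings fails when cycles may not repeat vertices.

**Abstract**

Two integer programming models are used to decide how the opaque disks of a proportional symbol map should be stacked. One has only arc variables and forbids cycles. The other adds ordering variables and imposes transitivity. Cano, de Souza, de Rezende and Yunes proved that the first is a projection of the second, both for the linear relaxations and for the integer hulls. We give a simpler proof of this theorem, in which the ordering variables are read off from shortest-path distances. We also show that the statement fails for physically realizable drawings, when transitivity is imposed face by face and only cycles without repeated vertices are forbidden.

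*Keywords:* Integer linear programming; Extended formulations; Shortest paths; Symbol maps

## 1. Introduction

A proportional symbol map displays each numerical value as a disk of matching area, centered where the value was measured. Nearby disks hide parts of one another, so the legibility of the map depends on which disks are placed on top. This choice can be optimized by integer linear programming, and we are concerned with the relationship between two models that do so.

### 1.1. Problem description

We use the notation of Cano et al. [1]. The boundaries of a finite set $S$ of disks cut one another into *arcs* and cut the plane into *faces*. Let $R$ be the set of arcs. An arc $r$ lies on the boundary of a disk $d_r$, and $S_r$ is the set of disks that have $r$ in their interior. In particular, $d_r\notin S_r$. Likewise, $S_f$ is the set of disks that contain a face $f$.

A *stacking drawing* is given by a total order on $S$. A *physically realizable drawing* requires only a total order on each $S_f$, with any two of these orders agreeing on their common disks. In both cases, an arc $r$ is visible when $d_r$ is above all disks of $S_r$.

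The *Arc Model* (AM) has one variable per arc. The *Graph Orientation Model* (GOM) also has one variable per ordered pair of disks. The question is whether projecting out the latter variables turns GOM into AM.

### 1.2. Related work

Cabello et al. [2] introduce the two types of drawings. Kunigami et al. [3,4] develop GOM. Cano et al. [1] propose AM and prove that, for stacking drawings, it is a projection of GOM [1, Theorem 3]. Theirs is the only earlier proof of this theorem that we know.

Their argument passes through relaxations of the acyclic subgraph and partial order polytopes. Its main step [1, Proposition 1] raises the ordering variables until $w_{ij}+w_{ji}=1$ for all pairs. This is done by induction on the number of pairs where equality fails. Each step selects two cycles of minimum slack and divides the increase between $w_{ij}$ and $w_{ji}$. To show that feasibility is preserved, the two cycles are spliced into a closed walk, which is then decomposed.

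The tools we use instead are standard. Grötschel et al. [5] separate cycle inequalities by shortest paths with weights $1-x$, and Cano et al. adopt this routine in their solver [1, Section 5]. Martin [6] shows how separation algorithms give rise to extended formulations, and expressing cycle constraints through distance variables is a familiar device. Among related results, Nutov and Penn [7] compute minimum fractional dicycle covers with a linear program of polynomial size. Barahona [8] obtains the cycle relaxation of the maximum cut problem as a projection of triangle inequalities.

### 1.3. Our contribution

We observe that GOM becomes a system of constraints on distances once its ordering variables are complemented. It can therefore be solved by a formula: $w_{ij}$ is one minus the distance from $i$ to $j$, or zero if that number is negative.

This removes the induction, the comparison of slacks and both auxiliary polytopes. The equations $w_{ij}+w_{ji}=1$, which take most of the work in [1] but are not part of the theorem, are neither obtained nor needed. Because the formula preserves integrality, it also gives the statement about integer hulls. No result from the literature is used in the proof.

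Cano et al. also ask whether their theorem extends to physically realizable drawings. For the models as stated in Section 2.2, we show that it does not.

Section 2 recalls the models. Section 3.1 contains the whole proof of the theorem, and Section 3.2, which is independent of it, contains the counterexample. Section 4 closes with an open question.

## 2. Integer linear programming models

The *induced order graph* $G_O$ is the directed multigraph on vertex set $S$ with an edge $e_{rj}$ from $d_r$ to $j$ for each $r\in R$ and $j\in S_r$. It has no loops. All walks and cycles are directed. A walk may repeat vertices, but a cycle may not. We write $\mathcal C$ for the set of cycles of $G_O$. For $C\in\mathcal C$, we let $|C|$ be its number of edges and put $R_C=\{r: e_{rj}\in C \text{ for some } j\}$.

### 2.1. Inequalities for stacking drawings

Model AM-SD has a binary variable $x_r$ for each arc $r$, where the value 1 marks $r$ as visible. Its constraints are

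$$\sum_{r\in R_C}x_r\le |C|-1,\qquad \forall\, C\in\mathcal C. \tag{1}$$

Model GOM-SD has the same variables, together with a binary variable $w_{ij}$ for each ordered pair of distinct disks, where the value 1 places $i$ above $j$. Its constraints are

$$x_r\le w_{d_rj},\qquad \forall\, r\in R,\ j\in S_r, \tag{2}$$

$$w_{ij}+w_{ji}\le 1,\qquad \forall \text{ distinct } i,j\in S, \tag{3}$$

$$w_{ij}+w_{jk}-w_{ik}\le 1,\qquad \forall \text{ distinct } i,j,k\in S. \tag{4}$$

### 2.2. Inequalities for physically realizable drawings

These models are needed only in Section 3.2. The *face-transitive closure* of a cycle is its smallest supergraph in which every set $S_f$ induces a transitively closed subgraph. Let $\widehat{\mathcal C}$ consist of the members of $\mathcal C$ whose closure has a cycle within some $S_f$. Model AM-PRD [1] keeps (1) only for $C\in\widehat{\mathcal C}$. By GOM-PRD we mean the model that keeps (2) and (3), and keeps (4) only for triples contained in some $S_f$.

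## 3. Polyhedral study

For a model $M$, let $\widetilde P_M$ be its linear relaxation, in which all variables range over $[0,1]$. Let $P_M$ be the convex hull of the integer points of $\widetilde P_M$. The map $(w,x)\mapsto x$ is denoted by $\mathrm{Proj}_x$.

### 3.1. Relationship between AM-SD and GOM-SD

We first rewrite both models. Given $x\in[0,1]^R$, assign the nonnegative *weight* $1-x_r$ to each edge $e_{rj}$. The weight $\lambda(W)$ of a walk $W$ is the sum of the weights along it. The edges of a cycle leave distinct disks, so they come from distinct arcs. Hence (1) is equivalent to

$$\lambda(C)\ge 1,\qquad\forall\, C\in\mathcal C. \tag{1'}$$

In the complemented variables $u_{ij}=1-w_{ij}$, which also range over $[0,1]$, constraints (2)–(4) read

$$u_{d_rj}\le 1-x_r, \tag{2'}$$

$$u_{ij}+u_{ji}\ge 1, \tag{3'}$$

$$u_{ij}+u_{jk}\ge u_{ik}. \tag{4'}$$

The first proposition is the easy direction. Its proof is the shortcutting argument of [1, Proposition 2], written as one chain of inequalities.

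**Proposition 1.** *If $(w,x)\in\widetilde P_{\text{GOM-SD}}$, then $x\in\widetilde P_{\text{AM-SD}}$.*

**Proof.** Let $C$ be a cycle that visits $i_1,\dots,i_m$ in this order, where $m\ge2$. Then

$$\lambda(C)\ \ge\ (u_{i_1i_2}+\dots+u_{i_{m-1}i_m})+u_{i_mi_1}\ \ge\ u_{i_1i_m}+u_{i_mi_1}\ \ge\ 1 .$$

The first inequality uses (2′). The second uses (4′) for the triples $(i_1,i_t,i_{t+1})$ with $2\le t<m$. The third is (3′). □

**Proposition 2.** *If $x\in\widetilde P_{\text{AM-SD}}$, then $(w,x)\in\widetilde P_{\text{GOM-SD}}$ for some $w$, which can be taken integral if $x$ is integral.*

**Proof.** For distinct disks $i$ and $j$, let $\delta(i,j)$ be the least weight of a walk from $i$ to $j$ in $G_O$, or $\infty$ if there is no such walk. Set

$$u_{ij}=\min\{1,\delta(i,j)\},\qquad w_{ij}=1-u_{ij}. \tag{5}$$

These values lie in $[0,1]$, and they are integers if $x$ is integral. Inequality (2′) holds because the edge $e_{rj}$ is itself a walk of weight $1-x_r$.

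Now consider an inequality (3′) or (4′). If one of the two terms on its left equals 1, it holds because its right side is at most 1. Otherwise, both terms are weights of walks, and the left side is the weight of their concatenation.

- For (4′), the concatenation is a walk from $i$ to $k$, so its weight is at least $\delta(i,k)\ge u_{ik}$.
- For (3′), it is a nonempty closed walk, so it contains a cycle. Since weights are nonnegative, its weight is at least 1 by (1′). □

**Theorem 3** (Cano et al. [1])**.** *For every finite set of disks,*

$$\widetilde P_{\text{AM-SD}}=\mathrm{Proj}_x(\widetilde P_{\text{GOM-SD}})\qquad\text{and}\qquad P_{\text{AM-SD}}=\mathrm{Proj}_x(P_{\text{GOM-SD}}).$$

**Proof.** Propositions 1 and 2 give the first equality. They also show that $\mathrm{Proj}_x$ maps the integer points of $\widetilde P_{\text{GOM-SD}}$ onto the integer points of $\widetilde P_{\text{AM-SD}}$. A linear map commutes with taking convex hulls, which gives the second equality. □

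### 3.2. Relationship between AM-PRD and GOM-PRD

The last step of Proposition 2 extracts a cycle from a closed walk and relies on every cycle being forbidden. In AM-PRD some cycles are allowed, and two allowed cycles can combine into an infeasible closed walk.

**Proposition 4.** *For the models of Section 2.2, there are five disks for which an integer point of $\widetilde P_{\text{AM-PRD}}$ lies outside $\mathrm{Proj}_x(\widetilde P_{\text{GOM-PRD}})$. Thus, neither equality of Theorem 3 extends to these models.*

**Proof.** Take the following disks:

- $a_1$ and $a_2$, with radius 40 and centers $(-32,32)$ and $(32,32)$;
- $b_1$ and $b_2$, with radius 20 and centers $(-16,16)$ and $(16,16)$;
- $c$, with radius $\sqrt{4505}$ and center $(0,-67)$.

Table 1 locates six points with respect to these disks. Their mirror images in the vertical axis are located by exchanging the indices 1 and 2.

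**Table 1.** Squared distance to the center minus squared radius. Negative entries indicate interior points, and zeros indicate boundary points.

| Point | $c$ | $a_1$ | $a_2$ | $b_1$ | $b_2$ |
|---|---:|---:|---:|---:|---:|
| $(0,56)$ | 10624 | 0 | 0 | 1456 | 1456 |
| $(0,4)$ | 536 | 208 | 208 | 0 | 0 |
| $(-32,-8)$ | 0 | 0 | 4096 | 432 | 2480 |
| $(-4,0)$ | 0 | 208 | 720 | 0 | 256 |
| $(-16,-3)$ | −153 | −119 | 1929 | −39 | 985 |
| $(0,16)$ | 2384 | −320 | −320 | −144 | −144 |

Each of the first four points, and each of their mirror images, lies on two circles and outside the other three disks. The two circles cross there, since the point is not collinear with their centers. So each of the two has an arc, ending at that point, that lies inside the other disk and inside no third disk. We can therefore choose a set $T$ of six arcs, each with $|S_r|=1$, whose edges form exactly the two triangles

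$$c\to a_1\to a_2\to c\qquad\text{and}\qquad c\to b_2\to b_1\to c.$$

Let $x$ be the incidence vector of $T$. These triangles are the only cycles for which $x$ violates (1).

All points of $a_1\cap a_2$ and of $b_1\cap b_2$ have ordinate at least 4, while all points of $c$ have ordinate less than 1. Hence no $S_f$ contains all three vertices of either triangle. Each triangle is then its own face-transitive closure, and neither belongs to $\widehat{\mathcal C}$. So $x$ is feasible for AM-PRD.

Suppose that $(w,x)\in\widetilde P_{\text{GOM-PRD}}$, and write $i\succ j$ when $w_{ij}=1$. By (2), this relation holds along the six edges above. By the last two rows of Table 1 and symmetry, (4) applies within each of the sets $\{c,a_1,b_1\}$, $\{a_1,a_2,b_1,b_2\}$ and $\{c,a_2,b_2\}$.

In the first set, $b_1\succ c\succ a_1$ gives $b_1\succ a_1$. In the second, $b_2\succ b_1\succ a_1\succ a_2$ gives $b_2\succ a_2$. In the third, $a_2\succ c\succ b_2$ gives $a_2\succ b_2$. This contradicts (3). □

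The same three deductions show that no physically realizable drawing displays all arcs of $T$.

## 4. Conclusion

For stacking drawings, the projection theorem of Cano et al. follows from formula (5). Transitivity is the triangle inequality for distances, and antisymmetry says that every round trip has weight at least one.

For physically realizable drawings, inequalities (1) on cycles without repeated vertices do not suffice. The obstruction in our example is a closed walk through one disk twice, so it does not rule out an arc model that also constrains closed walks. It would be interesting to determine which closed walks such a model needs.
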